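# The price of Lorenz efficiency in reciprocal recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

In reciprocal recommendation, Do, Corbett-Davies, Atif and Usunier obtain Lorenz-efficient rankings by maximizing a concave welfare function of two-sided utilities. We ask how much utility this can cost, in total and for each user. General bounds on the price of fairness grow polynomially with the number of users $n$. We show that here, the price of an additive welfare function $\sum_i\Phi(u_i)$ is either infinite or bounded independently of $n$. For top-$K$ lists with equal exposure weights, we determine it within a universal constant for every $\Phi$. Within the power family, the logarithm is the most egalitarian function with a finite price, and this price is exactly $2\|v\|_1/v_1$ for every vector of exposure weights $v$. Two small changes make the population size matter. The Gini welfare function has price $(2+o(1))(\|v\|_1/v_1)\ln n$. If being recommended counts $\gamma>1$ times as much as receiving a recommendation, the logarithm has price $\Theta(\exp\sqrt{2\ln\gamma\ln n})$.

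## 1 Introduction

On a dating or friend recommendation platform, the people who receive rankings are also the people who are ranked. The platform can help a poorly served user by showing her to others, at the cost of displacing better matches from their lists. Do et al. [1] formalize this problem with a *two-sided utility*, which adds the value of the recommendations a user receives to the value of being recommended. They maximize a concave welfare function of these utilities and prove that the outcome is Lorenz-efficient.

Lorenz efficiency excludes losses that benefit nobody, but it does not limit the size of the losses that benefit somebody. These can be large: in the Twitter experiment of [1], the curvature $\alpha=-5$ gives up more than 60% of the total utility. Choosing a welfare function thus raises two questions. How much of the total utility can be lost? And how far can one user fall below what her own list would give her if it were sorted by her preferences?

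The general theory of the price of fairness is discouraging. Over arbitrary convex sets of utilities, the logarithmic (Nash) welfare can lose a factor of order $\sqrt n$ when all $n$ agents have the same maximal utility, and a factor approaching $n$ otherwise [3, 4].

In this paper, we show that reciprocal recommendation behaves differently. A single index of the function $\Phi$, which does not involve $n$, answers both questions. For the power functions of [1], the threshold is at the logarithm. With one slot per user, the price is exactly $2$ for every $\alpha\in[0,1)$, and infinite for every $\alpha<0$. With $K$ equally exposed slots, it is $\Theta(K^{1-\alpha})$ for $\alpha\in[0,1)$, and exactly $2K$ at $\alpha=0$.

The reason is a symmetry. An optimal ranking sorts every list by a score, and the score of $j$ in the list of $i$ equals the score of $i$ in the list of $j$. A user with a strong claim on someone else's list therefore has an equally valuable use for her own first slot. This raises her utility and limits her claim.

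We also show how fragile the independence from $n$ is. We give tight growth rates for the Gini welfare function, and for the logarithm when being recommended has slightly more weight than receiving recommendations.

Section 2 contains the framework and the results on additive welfare functions. Section 3 treats the two variants, and Section 4 discusses earlier work. The proofs are in the appendices.

## 2 The price of additive welfare functions

### 2.1 Formal framework

**Terminology and notation.** We use the reciprocal model of [1]. The exposure weights satisfy $1=v_1\ge\dots\ge v_K>0$ and $v_k=0$ for $k>K$. The *total exposure* of a list is $\kappa=\sum_k v_k\in[1,K]$.

A *task* consists of $n>K$ users and a symmetric matrix of values $\mu_{ij}\ge0$, with zero diagonal and no zero row. A ranking tensor $P$ contains one bistochastic matrix per user, where $P_{ijk}$ is the probability that $j$ has rank $k$ in the list of $i$. The exposure of $j$ to $i$ is $e_{ij}=\sum_kP_{ijk}v_k$, so that $e_{ij}\le1$ and $\sum_je_{ij}=\kappa$. The user-side, two-sided and total utilities are
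$$\bar u_i=\sum_j\mu_{ij}e_{ij},\qquad u_i=\sum_j\mu_{ij}(e_{ij}+e_{ji}),\qquad U=\sum_iu_i .$$
The *stand-alone utility* of $i$ is $m_i=\max_P\bar u_i(P)$. Since $U=2\sum_i\bar u_i$, the largest total utility is $\mathrm{OPT}=2\sum_im_i$.

**Welfare functions.** We call $\Phi$ *admissible* if it is increasing, strictly concave and differentiable on $(0,\infty)$. We extend it to $0$ by its limit, possibly $-\infty$, and write $W_\Phi(u)=\sum_i\Phi(u_i)$. The functions used in [1] are, up to a positive factor,
$$\psi_\alpha(x)=x^\alpha/\alpha\quad(\alpha<1,\ \alpha\ne0),\qquad \psi_0(x)=\ln x .$$
We abbreviate $W_{\psi_\alpha}$ to $W_\alpha$.

**Definition 1 (Price of fairness).** For fixed $v$, $\mathrm{PoF}_n(W)$ is the supremum of $\mathrm{OPT}/U(P)$ over all tasks with at most $n$ users and all maximizers $P$ of $W$. We let $\mathrm{PoF}(W)=\sup_n\mathrm{PoF}_n(W)$.

### 2.2 A characterization for all concave functions

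For $c\ge1$, define
$$\Delta_c(\Phi)=\sup_{0<x\le y}\ \frac{x\,\Phi'(x/c)}{y\,\Phi'(y)}\ \in[1,\infty].$$
This index compares the welfare gained from a small proportional increase for $c$ users who share a utility $x$ with that of the same increase for one user who has $y\ge x$.

**Theorem 1.** *Let $\Phi$ be admissible. Every maximizer of $W_\Phi$ satisfies $u_i\ge m_i/(4\Delta_\kappa(\Phi))$ for every user $i$. Moreover, for every $n\ge(K+1)^2$,*
$$\frac{\kappa}{4K}\,\Delta_K(\Phi)\ \le\ \mathrm{PoF}_n(W_\Phi)\ \le\ 6\,\Delta_\kappa(\Phi).$$

When the $K$ slots are equally exposed, $\kappa=K$ and the two bounds are within a factor of $24$.

For arbitrary weights, note that $\Delta_1\le\Delta_c\le c\Delta_1$. The price is therefore finite if and only if there is a constant $C$ with $x\Phi'(x)\le C\,y\Phi'(y)$ for all $x\le y$. If there is none, $(K+1)^2$ users already suffice to lose an arbitrarily large factor.

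### 2.3 Sharp bounds for the power family

We have $\Delta_c(\psi_\alpha)=c^{1-\alpha}$ for $\alpha\in[0,1)$, and $\Delta_c(\psi_\alpha)=\infty$ for $\alpha<0$. Homogeneity allows us to improve the constants of Theorem 1.

**Theorem 2.** *For every $v$:*

1. *If $\alpha<0$, then $\mathrm{PoF}(W_\alpha)=\infty$.*
2. *If $\alpha=0$, then $\mathrm{PoF}(W_0)=2\kappa$, and every maximizer satisfies $u_i\ge m_i/\kappa$ for all $i$.*
3. *If $0<\alpha<1$, then $\max\{2,\ \kappa/(4K^\alpha)\}\le\mathrm{PoF}(W_\alpha)\le2\kappa^{1-\alpha}$.*

Rescaling $\mu$ does not change the maximizers of $W_\alpha$, so the theorem also holds when the values are match probabilities in $[0,1]$. With one slot, it says that the worst-case cost of the logarithm is the same as that of an arbitrarily mild curvature.

**DCG weights.** The experiments of [1] use $v_k=1/\log_2(1+k)$ for $k\le K$. For these weights, the bounds of the third statement differ by a power of $\log K$. The lower bound has the correct order.

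**Proposition 1.** *For DCG weights and fixed $\alpha\in[0,1)$, $\mathrm{PoF}(W_\alpha)=\Theta\big(K^{1-\alpha}/\log(1+K)\big)$.*

## 3 Comparison to other objectives

### 3.1 The Gini welfare function

Do and Usunier [2] generate Lorenz-efficient rankings with rank-dependent welfare functions. The basic example is the area under the generalized Lorenz curve,
$$W_{\rm Gini}(u)=\sum_{r=1}^n r\,u_{[r]},\qquad\text{where } u_{[1]}\ge\dots\ge u_{[n]} .$$
Its price is finite for each $n$ but unbounded in $n$. By Theorem 1, no admissible $\Phi$ behaves in this way.

**Theorem 3.** *For every $v$, $\mathrm{PoF}_n(W_{\rm Gini})\le2\kappa(1+\ln n)$. For fixed $v$ and $n\to\infty$, $\mathrm{PoF}_n(W_{\rm Gini})=(2+o(1))\,\kappa\ln n$.*

### 3.2 Unequal weights on the two sides

The two parts of the utility need not have the same weight (cf. [2, Sec. 5]). For $\gamma>0$, let
$$u_i=\sum_j\mu_{ij}(e_{ij}+\gamma e_{ji}),\tag{1}$$
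so that $U=(1+\gamma)\sum_i\bar u_i$ and $\mathrm{OPT}=(1+\gamma)\sum_im_i$. We denote the corresponding price by $\mathrm{PoF}^\gamma$.

**Theorem 4.** *Fix $v$ and $\gamma>0$.*

1. *If $\alpha<0$, then $\mathrm{PoF}^\gamma(W_\alpha)=\infty$.*
2. *If $0\le\alpha<1$ and $\gamma\le1$, then $\mathrm{PoF}^\gamma(W_\alpha)\le6\kappa^{1-\alpha}$.*
3. *If $0<\alpha<1$ and $\gamma\ge1$, then $\mathrm{PoF}^\gamma(W_\alpha)\le(1+\gamma)\gamma^{1/\alpha-1}\kappa^{1-\alpha}$.*
4. *If $\alpha=0$ and $\gamma>1$, then $\mathrm{PoF}_n^\gamma(W_0)=\Theta\big(\exp\sqrt{2\ln\gamma\,\ln n}\big)$, with constants depending on $v$ and $\gamma$.*

The logarithm applied to the utility of [1], that is $(\alpha,\gamma)=(0,1)$, is thus critical in both parameters. Its price is $2\kappa$, and it becomes unbounded under any decrease of $\alpha$ or any increase of $\gamma$.

## 4 Related work

The model and the welfare approach are due to Do et al. [1]. So is the observation that linearized welfare is maximized by sorting, which is our starting point. They give examples in which inequality penalties lose utility, but they do not bound the loss of welfare maximization itself. Do and Usunier [2] show that generalized Gini functions reach all Lorenz-efficient rankings, and give an algorithm to maximize them. Tomita and Yokoyama [6] use Nash welfare to obtain approximate envy-freeness in a bilinear model of reciprocal recommendation, and measure the lost matches experimentally. Greenwood et al. [7] study the price that item fairness imposes on user fairness in one-sided recommendation. We know of no earlier tight worst-case bounds for the model of [1].

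Bertsimas et al. [3, 5] bound the price of proportional, max-min and $\alpha$-fairness over general convex sets. Cao et al. [4] make the first two bounds tight. In budget division among $m$ public projects, Michorzewski et al. [8] find a price of order $\sqrt m$ for fair-share axioms. The bounds of Section 2 depend on neither the number of users nor the number of possible matches.

One special case of our upper bounds can be deduced from work on public goods. With one slot, each pair of users is a project that its two members can fund. The Nash rule with a pooled budget can be implemented with each agent funding only projects she values [9], and it lies in the core [10]. This gives $u_i\ge m_i$ for $K=1$ and $\alpha=0$. The argument relies on both restrictions, and Theorem 2 shows that its conclusion fails for every $K>1$. The uniqueness of the Nash rule among additive rules satisfying a fair-share axiom, due to Bogomolnaia, Moulin and Stong and discussed in [9], is a precursor of our threshold at $\alpha=0$.

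Finally, the upper bound in the last part of Theorem 4 uses growing level sets, in the manner of Czumaj and Vöcking's analysis of selfish load balancing [11].

## 5 Conclusion

For additive welfare functions in reciprocal recommendation, the worst-case cost of Lorenz efficiency is governed by the curvature of the function and the exposure weights of a list. Within the family of [1], the choices $\alpha\in[0,1)$ protect both the total utility and each user's utility on platforms of any size, while the choices $\alpha<0$ do not.

Our results have limits. For $0<\alpha<1$ and arbitrary weights, the bounds of Theorem 2 can differ by a factor of up to $8(K/\kappa)^\alpha$, although we determine the order for equal and DCG weights. We also assume that preferences are symmetric and known. The losses on real data may be far below these worst cases.

## A Outline of the appendices

- Appendix B gives the optimality conditions and two bounds on scores.
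- Appendix C proves Theorem 1.
- Appendix D proves Theorem 2 and Proposition 1.
- Appendix E proves Theorem 3.
- Appendix F proves Theorem 4.

We work with the utility (1) where this costs nothing. Theorems 1–3 and Proposition 1 concern $\gamma=1$. In all constructions, unspecified values are zero. A user *is shown a set $A$ uniformly* if her first $K$ ranks hold a uniformly random ordered $K$-subset of $A$. Each member of $A$ then receives exposure $\kappa/|A|$ from her.

## B Scores of optimal rankings

Given positive weights $w$, define the *scores* $s_{ij}=\mu_{ij}(w_i+\gamma w_j)$ and let $p_i=\max_js_{ij}>0$. Exchanging indices shows that, for every $z\in\mathbb R^n$,
$$\sum_iz_iu_i=\sum_{i,j}e_{ij}\mu_{ij}(z_i+\gamma z_j).\tag{2}$$
In particular, $w\cdot u=\sum_{i,j}e_{ij}s_{ij}$.

We call $P$ *sorted* if each $P_i$ is a mixture of rankings whose first $K$ ranks carry the $K$ largest scores of row $i$, in non-increasing order. By the rearrangement inequality, a sorted tensor maximizes $w\cdot u$.

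Conversely, suppose that $P$ maximizes $w\cdot u$. Each permutation in a Birkhoff decomposition of $P_i$ is then optimal for row $i$, so it never gives strictly more exposure to a strictly smaller score. Reordering ranks of equal exposure makes $P$ sorted without changing any $e_{ij}$. We therefore always take maximizers to be sorted.

Since $w_i\mu_{ij}\le s_{ij}$, a sorted tensor satisfies
$$w_im_i\le\sum_je_{ij}s_{ij}\le\kappa p_i,\qquad\text{and}\qquad P_{ij1}>0\implies s_{ij}=p_i.\tag{3}$$
We will also use $P_{ij1}\le e_{ij}$.

**Lemma 1.** *Let $\Phi$ be admissible. All maximizers of $W_\Phi$ have the same utility profile, and it is positive. A tensor with positive utilities maximizes $W_\Phi$ if and only if it maximizes $w\cdot u$ for the fixed weights $w_i=\Phi'(u_i)$.*

*Proof.* The maximum is finite, because sorting by $\mu$ gives $u_i\ge m_i>0$. If $u_i=0$, the list of $i$ exposes only users of value zero, so it benefits nobody. Sorting that list by $\mu$ would increase $u_i$ and decrease no utility. Hence maximizers have positive utilities. Uniqueness follows from strict concavity, and the last claim is the first-order optimality condition. ∎

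Whenever we consider $W_\Phi$, scores refer to the weights $w_i=\Phi'(u_i)$.

**Lemma 2.** *Let $\gamma\ge1$, let $P$ be sorted for $w$, and let $S_t=\{i:p_i\ge t\}$. For every $t>0$,*
$$\sum_{i\in S_t}p_i\le\sum_{i\in S_{t/\gamma}}w_iu_i .$$
*In particular, if $\gamma=1$, then $\max_ip_i\le\max_iw_iu_i$.*

*Proof.* Let $T=S_{t/\gamma}\supseteq S_t$. If $i\in S_t$ and $P_{ij1}>0$, then $p_j\ge s_{ji}\ge s_{ij}/\gamma=p_i/\gamma$, so $j\in T$. Therefore
$$\sum_{i\in S_t}p_i=\sum_{i\in S_t}\sum_{j\in T}P_{ij1}s_{ij}\le\sum_{i,j\in T}e_{ij}s_{ij}=\sum_{i\in T}w_i\sum_{j\in T}\mu_{ij}(e_{ij}+\gamma e_{ji})\le\sum_{i\in T}w_iu_i .$$
For the last claim, take $t=\max_ip_i$. ∎

The next lemma bounds the score of a pair in terms of its own value, regardless of the rest of the task.

**Lemma 3.** *Let $\gamma\le1$, let $\Phi$ be admissible, and suppose that $G(z)=\sup_{0<t\le z}t\Phi'(t)$ is finite for $z>0$. At a maximizer of $W_\Phi$, we have $s_{ij}\le2G(\mu_{ij})$ whenever $\mu_{ij}>0$.*

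*Proof.* Since $s_{ji}-s_{ij}=(1-\gamma)\mu_{ij}(w_j-w_i)$, we have
$$u_j\le u_i\implies s_{ij}\le s_{ji}\le p_j.\tag{4}$$

We first show that $p_i\le2G(u_i)$ for all $i$. Among the users who maximize $p_i/G(u_i)$, choose a user $a$ of smallest utility. Suppose that $P_{aj1}>0$ and $u_j<u_a$. Then $p_j\ge p_a$ by (3) and (4), while $G(u_j)\le G(u_a)$. This contradicts the choice of $a$. Hence $P_{aj1}>0$ implies $w_j\le w_a$, and
$$p_a=\sum_jP_{aj1}s_{aj}\le2w_a\sum_jP_{aj1}\mu_{aj}\le2w_au_a\le2G(u_a).$$
The claim follows from the maximality of $a$.

Now fix $i,j$ and let $z=\min(u_i,u_j)$. If $z\le\mu_{ij}$, the claim and (4) give $s_{ij}\le2G(z)\le2G(\mu_{ij})$. Otherwise, $s_{ij}\le2\mu_{ij}\Phi'(z)\le2\mu_{ij}\Phi'(\mu_{ij})\le2G(\mu_{ij})$. ∎

## C Proof of Theorem 1

**Upper bounds, for $\gamma\le1$.** Assume that $\Delta=\Delta_\kappa(\Phi)$ is finite, and fix a user $i$.

- For $t\le u_i/\kappa$, the definition of $\Delta$ with $x=\kappa t$ and $y=u_i$ gives $t\Phi'(t)\le\Delta w_iu_i/\kappa$.
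- For $t\ge u_i/\kappa$, the choice $x=y=u_i$ gives $\Phi'(t)\le\Phi'(u_i/\kappa)\le\Delta w_i$.

Hence $G(z)\le\Delta w_i(z+u_i/\kappa)$ for all $z>0$. By (3) and Lemma 3,
$$m_i\le\frac1{w_i}\sum_je_{ij}s_{ij}\le2\Delta\sum_je_{ij}\Big(\mu_{ij}+\frac{u_i}\kappa\Big)=2\Delta(\bar u_i+u_i)\le4\Delta u_i .$$
Summing $m_i\le2\Delta(\bar u_i+u_i)$ over $i$ and multiplying by $1+\gamma$ gives $\mathrm{OPT}\le2(2+\gamma)\Delta U\le6\Delta U$.

**Lower bound, for every $\gamma>0$.** Fix $0<x\le y$, and set
$$\varepsilon=\frac{x}{(1+\gamma)K},\qquad M=\frac{\gamma\varepsilon\,\Phi'(x/K)}{(1+\gamma)\Phi'(y)} .$$
Take $K+1$ *centers* with pairwise value $M$. Give each center $K$ *satellites* of her own, each of value $\varepsilon$ with that center. There are $(K+1)^2$ users.

Consider a maximizer. Each satellite has utility at most $(1+\gamma)\varepsilon=x/K$, so her score in her center's list exceeds $\gamma\varepsilon\Phi'(x/K)$. By symmetry and uniqueness of the optimal profile, all centers have the same utility.

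Suppose that this utility exceeds $y$. Scores between centers are then less than $(1+\gamma)M\Phi'(y)=\gamma\varepsilon\Phi'(x/K)$, so all $K$ slots of every center hold her satellites. Her utility is then at most $K(1+\gamma)\varepsilon=x\le y$, a contradiction.

It follows that $U\le(K+1)(y+x)\le2(K+1)y$. On the other hand, $\mathrm{OPT}\ge(1+\gamma)(K+1)\kappa M$. Taking the supremum over $x\le y$, we obtain for $n\ge(K+1)^2$
$$\mathrm{PoF}^\gamma_n(W_\Phi)\ge\frac{\gamma}{2(1+\gamma)}\cdot\frac\kappa K\cdot\Delta_K(\Phi).\tag{5}$$
At $\gamma=1$, this is the stated bound. ∎

## D More on the power family

In this appendix, $w_i=u_i^{\alpha-1}$. The first statement of Theorem 2 and the lower bound $\kappa/(4K^\alpha)$ follow from Theorem 1.

### D.1 Upper bounds of Theorem 2

Let $\alpha=0$ and $\gamma=1$. Then $w_iu_i=1$, so $p_i\le1$ by Lemma 2. By (3), $m_i\le\kappa u_i$, and thus $\mathrm{OPT}\le2\kappa U$.

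Now let $0<\alpha<1$ and $\gamma\ge1$. Put $\beta=1/\alpha-1$ and $E=\sum_{i,j}e_{ij}s_{ij}^{1/\alpha}$. Keeping only the first slots shows that $\sum_ip_i^{1/\alpha}\le E$. Moreover, $s_{ij}\le\gamma\min(p_i,p_j)$. Using (2) and then Hölder's inequality,
$$
\begin{aligned}
E=\sum_{i,j}e_{ij}\mu_{ij}(w_i+\gamma w_j)s_{ij}^\beta
&\le\gamma^\beta\sum_{i,j}e_{ij}\mu_{ij}\big(w_ip_i^\beta+\gamma w_jp_j^\beta\big)\\
&=\gamma^\beta\sum_iu_i^\alpha\big(p_i^{1/\alpha}\big)^{1-\alpha}\le\gamma^\beta U^\alpha E^{1-\alpha}.
\end{aligned}
$$
Thus $E^\alpha\le\gamma^\beta U^\alpha$. By (3) and Hölder's inequality again,
$$\sum_im_i\le\sum_{i,j}e_{ij}u_i^{1-\alpha}s_{ij}\le(\kappa U)^{1-\alpha}E^\alpha\le\gamma^\beta\kappa^{1-\alpha}U.\tag{6}$$
At $\gamma=1$, this gives $\mathrm{OPT}\le2\kappa^{1-\alpha}U$.

### D.2 Lower bounds of Theorem 2

Here $\gamma=1$. The idea is to add valuable matches that the optimal ranking has no reason to display.

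**Lemma 4.** *Let $\alpha\in[0,1)$. Consider any task and a maximizer of $W_\alpha$, and let $\tau_i$ be the $K$-th largest score in row $i$. Then*
$$\mathrm{PoF}(W_\alpha)\ge\frac{2\kappa}{U}\sum_i\frac{\tau_i}{w_i}.$$

*Proof.* Let $h$ be a user with the largest $\tau_h$. Take $N$ copies of the task, and $K$ further copies whose values are multiplied by $H\ge1$. Use the given ranking within each copy. In a scaled copy, weights are multiplied by $H^{\alpha-1}$ and scores by $H^\alpha\ge1$.

Join each user $i$ of each unscaled copy to the $K$ scaled copies of $h$, with value $\tau_i/(w_i+H^{\alpha-1}w_h)$. These pairs receive no exposure, so utilities do not change. Their score is $\tau_i$, which is at most the $K$-th largest score of either endpoint. The ranking is therefore still sorted, and it is optimal by Lemma 1.

In the new task, the ratio of $\mathrm{OPT}$ to total utility is at least
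$$\frac{2\kappa N}{(N+KH)U}\sum_i\frac{\tau_i}{w_i+H^{\alpha-1}w_h}.$$
Let $N\to\infty$, and then $H\to\infty$. ∎

**The bound $2$.** Take $K+1$ users with pairwise value $1$, each shown the others uniformly. This ranking is sorted, with $u_i=2\kappa$ and $\tau_i=2w_i$. Lemma 4 gives $\mathrm{PoF}(W_\alpha)\ge2$.

**The bound $2\kappa$ for $\alpha=0$.** By the previous bound, we may assume $\kappa>1$. For an integer $d\ge K$, let
$$D=d+\kappa-1,\qquad\varepsilon=\frac{2(\kappa-1)}{D(d+1)}.$$
Take two centers of mutual value $1$, each with $d$ satellites of value $\varepsilon$. Each center sees the other center first, followed by $K-1$ of her own satellites chosen and ordered uniformly at random. Each satellite sees her center first. The utilities of satellites and centers are
$$u_s=\frac{\varepsilon D}{d},\qquad u_c=2+\varepsilon D=\frac{2(d+\kappa)}{d+1}.$$
The score of a center–satellite pair is
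$$\frac\varepsilon{u_c}+\frac\varepsilon{u_s}=\frac{\kappa-1}{D(d+\kappa)}+\frac dD=\frac{d+1}{d+\kappa}=\frac2{u_c},$$
which equals the score between the centers. The ranking is therefore sorted, hence optimal, and $\tau_c/w_c=2$ for both centers. As $d\to\infty$, we have $U=4+4\varepsilon D\to4$. Lemma 4 gives $\mathrm{PoF}(W_0)\ge2\kappa$, which completes the proof of Theorem 2. ∎

### D.3 Proof of Proposition 1

For DCG weights, $\kappa=\Theta(K/\log(1+K))$. Theorem 2 thus gives the case $\alpha=0$ and the lower bound for $\alpha>0$.

Let $0<\alpha<1$, $V_r=v_1+\dots+v_r$ and $c=\min_{r\le K}v_rV_r^{1-\alpha}$. We prove that, for arbitrary weights, every maximizer satisfies
$$m_i\le2\big(1+c^{-\alpha}\|v\|_{1/(1-\alpha)}\big)u_i.\tag{7}$$

Fix $i$, and let $J=\{j:\mu_{ij}>0,\ u_j<u_i\}$. For $j\notin J$, we have $s_{ij}\le2w_i\mu_{ij}$. Hence $\sum_{j\notin J}e_{ij}s_{ij}\le2u_i^\alpha$.

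For $j\in J$, write $s=s_{ij}=s_{ji}$ and $r=\min\{K,\ |\{l:s_{jl}\ge s\}|\}\ge1$. The first $r$ ranks of the list of $j$ always have scores at least $s$. By Lemma 3 with $G(z)=z^\alpha$, their values are at least $(s/2)^{1/\alpha}$. Hence $u_j\ge V_r(s/2)^{1/\alpha}$. Since $s\le2\mu_{ij}w_j$,
$$\mu_{ij}\ge(s/2)\,u_j^{1-\alpha}\ge V_r^{1-\alpha}(s/2)^{1/\alpha}.$$
If $r<K$, then $i$ always appears among these first $r$ ranks, so $e_{ji}\ge v_r$. If $r=K$, then $v_K=v_r$. In both cases,
$$\mu_{ij}(e_{ji}+v_K)\ge c\,(s_{ij}/2)^{1/\alpha}.\tag{8}$$

Draw a ranking from $P_i$, with first entries $j_1,\dots,j_K$. Let $Z=\sum_kv_k\mu_{ij_k}+\sum_j\mu_{ij}e_{ji}$, so that $\mathbb E Z=u_i$. By (8), $\sum_{k:j_k\in J}(s_{ij_k}/2)^{1/\alpha}\le Z/c$. The inequalities of Hölder and Jensen give
$$\sum_{j\in J}e_{ij}s_{ij}=\mathbb E\sum_{k:j_k\in J}v_ks_{ij_k}\le2\|v\|_{1/(1-\alpha)}(u_i/c)^\alpha .$$
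Adding the two sums and applying (3) proves (7).

For DCG weights, $V_r\ge rv_r$, so $v_rV_r^{1-\alpha}\ge r^{1-\alpha}/(\log_2(1+r))^{2-\alpha}$. Thus $c$ is bounded below by a positive constant that depends only on $\alpha$. Splitting the sum at $k=\sqrt K$ gives $\|v\|_{1/(1-\alpha)}=O(K^{1-\alpha}/\log(1+K))$. Summing (7) over $i$ completes the proof. ∎

## E Proof of Theorem 3

Let $\Pi$ be the convex hull of the permutations of $(1,\dots,n)$. Then $W_{\rm Gini}(u)=\min_{w\in\Pi}w\cdot u$. By the minimax theorem, $P$ maximizes $W_{\rm Gini}$ if and only if there is $w\in\Pi$ such that $P$ maximizes $w\cdot u$ and $w\cdot u(P)=W_{\rm Gini}(u(P))$.

**Upper bound.** Such a $w$ is a convex combination of permutations $\pi$ that all attain the minimum. For each of them, $\pi(i)=r$ implies $u_i=u_{[r]}$, and hence $\pi(i)u_i\le U$. Thus $w_iu_i\le U$, and Lemma 2 gives $p_i\le U$ for all $i$. By convexity, $\sum_i1/w_i\le\sum_{r=1}^n1/r\le1+\ln n$. By (3),
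$$\mathrm{OPT}\le2\kappa\sum_i\frac{p_i}{w_i}\le2\kappa(1+\ln n)\,U .$$

**Lower bound.** For large $n$, let $d=\lceil\ln n\rceil\ge K$, $h=\lfloor n/\ln^2n\rfloor$ and $a=1+\kappa/d$.

Take centers $1,\dots,h$, each with $d$ satellites of value $1$. Each center is shown her satellites uniformly, and each satellite sees her center first. The remaining $n-h(d+1)>K$ users have pairwise value $a/(2\kappa)$, and each is shown the rest of this group uniformly. Centers have utility $d+\kappa$, and all other users have utility $a$. In particular, $U=(1+o(1))n$.

Give center $i$ the weight $i$. Give every satellite the average $\omega$ of $n-hd+1,\dots,n$, and every other user the average of $h+1,\dots,n-hd$. Then $w\in\Pi$, $w\cdot u=W_{\rm Gini}(u)$ and $\omega=(1-o(1))n$.

Finally, set $\mu_{ij}=\omega/(i+j)$ for distinct centers $i,j$. These pairs receive no exposure. Their score is $\omega$, whereas the satellites of center $i$ have score $i+\omega$ in her list. The ranking is therefore sorted, and it maximizes $W_{\rm Gini}$.

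Showing centers $1,\dots,K$ to a center $i>K$ gives $m_i\ge\kappa\omega/(i+K)$. Hence
$$\mathrm{OPT}\ge2\kappa\omega\sum_{i=K+1}^h\frac1{i+K}=(2-o(1))\,\kappa\,n\ln n .$$
Dividing by $U$ gives the lower bound. ∎

## F Proof of Theorem 4

The first statement follows from (5), the second from the upper bound of Appendix C, and the third from (6). We prove the fourth, so $\gamma>1$ and $w_i=1/u_i$.

### F.1 Upper bound

Lemma 2 gives $|S_{t/\gamma}|\ge t\,|S_t|$ for every $t>0$. Write $\max_ip_i=\gamma^a$. If $a>0$, we apply this inequality at $t=\gamma^{a-k}$ for $k=0,\dots,\lceil a\rceil-1$ and obtain
$$n\ge\prod_{k=0}^{\lceil a\rceil-1}\gamma^{a-k}\ge\gamma^{a^2/2}.$$
Whatever the sign of $a$, it follows that $\gamma^a\le\exp\sqrt{2\ln\gamma\ln n}$. By (3),
$$\mathrm{OPT}\le(1+\gamma)\,\kappa\,\exp\big(\sqrt{2\ln\gamma\ln n}\big)\,U .$$

### F.2 Lower bound

We build a hierarchy in which each level gives its slots to a much poorer level, and the scores grow by a factor close to $\gamma$ from one level to the next.

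**Level sizes.** Define the integers $a_1=\lceil\gamma/(\gamma-1)\rceil$ and $a_{\ell+1}=\lceil\gamma a_\ell\rceil-1$, and let $Q=2a_1$. Then $\gamma a_\ell-1\le a_{\ell+1}<\gamma a_\ell$. The quantity $a_\ell-1/(\gamma-1)$ starts at $1$ or more, and is multiplied by at least $\gamma$ at each step. Therefore
$$\gamma^{\ell-1}\le a_\ell\le a_1\gamma^{\ell-1}.$$

For $L\ge2$, set $b_0=1$, $b_\ell=a_\ell/Q$ for $1\le\ell<L$, and $b_L=b_{L-1}$. Take $L$ large enough that $b_L/\gamma+\gamma<b_L$. Create levels $0,\dots,L+1$ of sizes
$$N_{L+1}=(K+1)Q^L,\qquad N_\ell=b_\ell N_{\ell+1}\quad(0\le\ell\le L).$$
Each size is a positive integer multiple of $K+1$.

**Values and ranking.** Every pair between levels $\ell$ and $\ell+1$ has value $\varepsilon^{L-\ell}$, for a small $\varepsilon>0$. Distinct users of level $L+1$ have value $M=b_L/(1+\gamma)$. Users of level $\ell\ge1$ are shown level $\ell-1$ uniformly, and users of level $0$ are shown level $1$ uniformly. The utility of a user in each level is
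$$u_0=\kappa(1+\gamma)\varepsilon^L,\qquad u_\ell=\kappa\Big(\frac\gamma{b_\ell}+O(\varepsilon)\Big)\varepsilon^{L-\ell}\quad(1\le\ell\le L),\qquad u_{L+1}=\kappa .$$

**Optimality.** All positive scores of a user of level $0$ are equal. For the other levels, the scores multiplied by $\kappa$ have the following limits as $\varepsilon\to0$.

| Level of the user | Score of the level shown | Other positive score |
|---|---|---|
| $1$ | $\gamma/(1+\gamma)$ | $b_1/\gamma=1/(2\gamma)$ |
| $2\le\ell<L$ | $b_{\ell-1}$ | $b_\ell/\gamma$ |
| $L$ | $b_{L-1}=b_L$ | $b_L/\gamma+\gamma$ |
| $L+1$ | $1+b_L$ | $(1+\gamma)M=b_L$ |

In each row, the first score is strictly larger than the second. For small $\varepsilon$, the ranking is therefore sorted, and it maximizes $W_0$ by Lemma 1.

**Price.** As $\varepsilon\to0$, we have $U\to(1+\gamma)\kappa N_{L+1}$, while $\mathrm{OPT}\ge(1+\gamma)\kappa MN_{L+1}$. These tasks thus force a price of at least
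$$M\ge\frac{\gamma^{L-2}}{Q(1+\gamma)} .$$

Since $b_\ell\le\gamma^{\ell-1}$ for $1\le\ell\le L$, the number of users is at most
$$(L+2)(K+1)Q^L\gamma^{L^2/2}\le\gamma^{(L+C)^2/2},$$
for a constant $C$ that depends only on $\gamma$ and $K$. Given a large $n$, choose $L=\big\lfloor\sqrt{2\ln n/\ln\gamma}-C\big\rfloor$. The task then has at most $n$ users, and
$$\mathrm{PoF}_n^\gamma(W_0)=\Omega(\gamma^L)=\Omega\big(\exp\sqrt{2\ln\gamma\ln n}\big).$$
This matches the upper bound up to a constant. ∎
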